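\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sparsely Observed Increments of Random Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a partition of $\{1,\ldots,N\}$, let $S_t$ count the blocks that meet $\{1,\ldots,t\}$. Nacu showed that the law of a partially exchangeable partition can be recovered from the law of the whole sequence $(S_t)$. We find how much can be recovered from the joint law of the counts $S_a$ with $a$ in an arbitrary set $A$. If $A$ omits one of $2,\ldots,n$, then the worst-case total variation error for the restriction to $\{1,\ldots,n\}$ is
$$\frac1N\sum_{t=1}^N\exp\Big(-2\sum_{a\in A,\ a\le t}\frac1a\Big),$$
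up to factors depending only on $n$. Hence the counts along $A$ determine every partially exchangeable partition of $\N$ if and only if $\sum_{a\in A}1/a=\infty$. For exchangeable partitions of $\N$ the same criterion applies to the increments $S_a-S_{a-1}$, $a\in A$, and when it holds their independence characterizes the Chinese Restaurant Process. For exchangeable partitions of $\{1,\ldots,N\}$, the least number of counts that determine the law is $\lfloor N/2\rfloor$.
\end{abstract}

\section{Introduction}

A sample from a population is partitioned by species, and a common summary of this partition is the number of species seen as the sample grows. We ask what the law of this summary says about the law of the partition when the species are counted only at some of the sample sizes. See \cite{CSP} for background on random partitions. Our setting is the following one, due to Pitman \cite{P95}.

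\begin{Definition}
A random partition $\Pi$ of $[N]=\{1,\ldots,N\}$ is {\bf partially exchangeable} if it is conditionally uniform given the sequence of its block sizes, the blocks being ordered by their least elements. It is {\bf exchangeable} if its law is invariant under permutations of $[N]$.
\end{Definition}

Both properties pass to the restriction $\Pi_n$ of $\Pi$ to $[n]$. A partition of $\N=\{1,2,\ldots\}$ is said to have either property if every $\Pi_n$ has it.

\begin{Definition}
The {\bf block count} $S_t$ is the number of blocks of $\Pi_t$, with $S_0=0$. The {\bf increments} are $X_t=S_t-S_{t-1}$. For a set $A$ we write $S_A=(S_a)_{a\in A}$ and $X_A=(X_a)_{a\in A}$.
\end{Definition}

Nacu \cite{Nacu} proved that, for partially exchangeable partitions, the law of $\Pi_n$ is a function of the law of $(X_1,\ldots,X_n)$. The function is linear, and is found by solving a triangular system. Gnedin \cite{G06} extended this to constrained exchangeable partitions, and gives a recent account of Nacu's theorem in \cite{G26}. These results use the entire sequence. Pitman \cite[Problem 11]{P18} asked about another reduction of the data, in which all times are kept but only one-dimensional laws are known. We keep the joint law and discard times.

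\begin{Definition}
For $n\le N$ and $A\subset[N]$, let $\delta_n(A,N)$ be the largest total variation distance between the laws of $\Pi_n$ and $\Pi'_n$, where $\Pi,\Pi'$ are partially exchangeable partitions of $[N]$ under which $S_A$ has the same law. For $A\subset\N$, let $\delta_n(A,\infty)$ be the corresponding supremum over partitions of $\N$.
\end{Definition}

Nacu's theorem says that $\delta_n(A,N)=0$ if $A\supset\{2,\ldots,n\}$. Our main result gives the order of $\delta_n(A,N)$ for every other set $A$. Put
$$w_A(t)=\exp\Big(-2\sum_{a\in A,\ a\le t}\frac1a\Big).$$

\begin{Theorem}\label{main}
For each $n\ge2$ there are constants $c_n,C_n>0$ such that, for all $N\ge n$ and all $A\subset[N]$ with $\{2,\ldots,n\}\not\subset A$,
$$\frac{c_n}N\sum_{t=1}^Nw_A(t)\ \le\ \delta_n(A,N)\ \le\ \frac{C_n}N\sum_{t=1}^Nw_A(t).$$
\end{Theorem}

For example, fix $n\ge4$. The error has order $M/N$ if only the first $M\ge2$ counts are missing. It has order $(\log N)/N$ if we count at even times, $N^{-2/d}$ if we count at the multiples of a fixed $d\ge3$, and $(\log N)^{-2}$ if we count at prime times. Letting $N\to\infty$ gives an exact criterion.

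\begin{Corollary}\label{infinite}
If $A\subset\N$ and $\{2,\ldots,n\}\not\subset A$, then $c_nw_A(\infty)\le\delta_n(A,\infty)\le C_nw_A(\infty)$. The law of $S_A$ determines the law of every partially exchangeable partition of $\N$, within that class, if and only if
\begin{equation}\label{muntz}
\sum_{a\in A}\frac1a=\infty.
\end{equation}
\end{Corollary}

Condition (\ref{muntz}) is that of M\"untz's theorem, and the factor $\exp(-2\sum1/a)$ is familiar from quantitative M\"untz approximation \cite{DN}. M\"untz's theorem has also been applied recently to a rigidity problem for exchangeable sequences \cite{MN}. Two features separate Theorem~\ref{main} from the classical setting. Several exponents are involved, and they must be used in increasing order. Also, since $N$ is finite, falling factorials take the place of powers. The second feature is why the answer is the average of $w_A$ and not its last value.

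Counts cannot be replaced by increments in Corollary~\ref{infinite}. Indeed, the deterministic partition $\{1\},\ldots,\{\ell-1\},\{\ell,\ell+1,\ldots\}$ is partially exchangeable, and changing $\ell$ to $\ell+1$ alters only $X_{\ell+1}$. Under exchangeability the replacement is possible.

\begin{Theorem}\label{exch}
For $A\subset\N$ the following are equivalent:
\begin{itemize}
\item[(i)] $A$ satisfies (\ref{muntz});
\item[(ii)] two exchangeable partitions of $\N$ with the same law of $X_A$ have the same law;
\item[(iii)] two exchangeable partitions of $\N$ with the same law of $S_A$ have the same law.
\end{itemize}
\end{Theorem}

The Chinese Restaurant Process CRP($\theta$) gives a partition of $[n]$ with block sizes $n_1,\ldots,n_k$ probability proportional to $\theta^k\prod_i(n_i-1)!$. We include the limits $\theta=0$ (one block) and $\theta=\infty$ (only singletons). Nacu \cite[Theorem 2]{Nacu} showed that these are exactly the exchangeable partitions all of whose increments are independent. It turns out that independence at prime times, for instance, is enough.

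\begin{Theorem}\label{crp}
Let $\Pi$ be an exchangeable partition of $\N$, and let $A$ satisfy (\ref{muntz}). If the $X_a$, $a\in A$, are independent, then $\Pi$ is CRP($\theta$) for some $\theta\in[0,\infty]$.
\end{Theorem}

Finally, we have seen that even times leave an error of order $(\log N)/N$ for partially exchangeable partitions. For exchangeable ones, and even $N$, they leave none.

\begin{Theorem}\label{half}
Among exchangeable partitions of $[N]$, the law is determined by the joint law of the $\lfloor N/2\rfloor$ counts $S_N,S_{N-2},\ldots$ with index at least $2$. No smaller number of counts has this property.
\end{Theorem}

We do not know whether (\ref{muntz}) can be weakened in Theorem~\ref{crp}, and we make no attempt to find the best dependence of $c_n$ and $C_n$ on $n$.

\section{Proof of Theorem~\ref{main}}

We first express probabilities for block counts as factorial moments. We then construct an analytic function that vanishes at the observed exponents. Dividing by this function gives the upper bound, and multiplying by it gives the lower bound.

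Write $(x)_d=x(x-1)\cdots(x-d+1)$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may change from line to line. They are absolute unless we say otherwise.

\paragraph{Factorial moments.}
Fix $m\ge1$ and integers $j_1,\ldots,j_m\ge0$. Put $k_i=1+j_1+\cdots+j_i$ for $0\le i\le m$, and assume $k_m\le N$. For nonnegative integers ${\bf d}=(d_1,\ldots,d_m)$ put
$$D_i=d_1+\cdots+d_i,\qquad t_i=k_i+D_i.$$
If $t_m\le N$, let $E({\bf d})$ be the event that $S_{t_i}=k_i$ for $1\le i\le m$. It says that the increments in $(t_{i-1},t_i]$ consist of $j_i$ ones and $d_i$ zeroes, for each $i$.

\begin{Lemma}\label{rep}
For each partially exchangeable partition of $[N]$ there is a positive measure $\nu$ of mass at most $1$, on the integer vectors $0\le\xi_1\le\cdots\le\xi_m\le N-k_m$, such that for all ${\bf d}$ with $t_m\le N$,
$$P(E({\bf d}))=\frac1{(N-k_m)_{D_m}}\prod_{i=1}^m\binom{d_i+j_i}{j_i}\int\prod_{i=1}^m(\xi_i-D_{i-1})_{d_i}\,\nu(d\xi).$$
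\end{Lemma}

\begin{proof}
By conditioning, we may assume that the ordered block sizes $b_1,b_2,\ldots$ are fixed. If there are fewer than $k_m$ blocks, take $\nu=0$. Otherwise let $B_k=b_1+\cdots+b_k$. A possible value of $\Pi_t$ with block sizes $n_1,\ldots,n_k$ has
$$\frac{(N-t)!}{(N-B_k)!\prod_{i\le k}(b_i-n_i)!}$$
completions, up to a factor that depends only on $b_{k+1},b_{k+2},\ldots$. So $t+1$ joins block $i\le k$ with probability $(b_i-n_i)/(N-t)$; this is the sequential construction described in \cite[Section 2]{G26}. Thus $S$ is a Markov chain which, from state $k$ at time $t$, holds with probability $(B_k-t)/(N-t)$ and jumps with probability $(N-B_k)/(N-t)$. The product of these expressions is the probability of a path even if the path is impossible, because the first impossible step contributes $0$.

For every path in $E({\bf d})$, the denominators and the numerators of the jumps together contribute
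$$\frac{\prod_{k<k_m}(N-B_k)}{(N-1)_{k_m-1}}\cdot\frac1{(N-k_m)_{D_m}}.$$
The first factor does not depend on ${\bf d}$, and lies in $[0,1]$ since $B_k\ge k$.

Let $W(\ell,j)$ be the product of the numerators of the holds, summed over all paths from state $k$ at time $s$ to state $k+j$ at time $s+\ell$. Then $W(0,j)=1_{\{j=0\}}$, $W(\ell,-1)=0$, and
$$W(\ell+1,j)=(B_{k+j}-s-\ell)W(\ell,j)+W(\ell,j-1).$$
By the Leibniz rule, the divided difference of $x\mapsto(x-s)_\ell$ at $B_k,\ldots,B_{k+j}$ satisfies the same recursion. Hence it equals $W(\ell,j)$.

We now use a classical refinement property (see \cite{dB}). For integers $x_0<\cdots<x_j$, the divided difference functional $[x_0,\ldots,x_j]$ is a convex combination of the functionals $[x,x+1,\ldots,x+j]$ with integer $x\in[x_0,x_j-j]$. Indeed, if an integer $y\in(x_0,x_j)$ is not a node, then
$$(x_j-x_0)[x_0,\ldots,x_j]=(y-x_0)[x_0,\ldots,x_{j-1},y]+(x_j-y)[y,x_1,\ldots,x_j],$$
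and we can induct on $x_j-x_0$. The divided difference of $(\,\cdot-s)_{d+j}$ at $x,\ldots,x+j$ is $\binom{d+j}j(x-s)_d$.

Apply this to each segment, with $k=k_{i-1}$, $s=t_{i-1}$ and $x=k_{i-1}+\xi_i$. The holds in that segment contribute $\binom{d_i+j_i}{j_i}$ times an average of $(\xi_i-D_{i-1})_{d_i}$ over
$$B_{k_{i-1}}-k_{i-1}\le\xi_i\le B_{k_i}-k_i,$$
with weights that do not depend on ${\bf d}$. Multiplying these contributions proves the lemma.
\end{proof}

We note that for any integers $0\le\xi_1\le\cdots\le\xi_m$,
\begin{equation}\label{prod}
0\le\prod_i(\xi_i-D_{i-1})_{d_i}\le\prod_i\xi_i^{d_i},\quad\text{and the product is $0$ if some $D_i>\xi_i$.}
\end{equation}
This is because $0\le\xi_i-D_{i-1}<d_i$ at the first index with $D_i>\xi_i$.

\paragraph{An analytic function.}
Let $\Lambda\subset\N$ have finite complement. For real $t\ge1$ define
$$\beta(t)=\beta_\Lambda(t)=\frac1{w_\Lambda(t)}\int_t^\infty w_\Lambda(u)\,du.$$
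This number depends only on $\Lambda\cap(t,\infty)$. For $1\le t\le u$ we have $e^{-2}(t/u)^2\le w_\Lambda(u)/w_\Lambda(t)\le1$, and so
\begin{equation}\label{beta}
\beta(t)\ge ct,\qquad c\beta(t)\le\beta(u)\le C(u/t)^2\beta(t).
\end{equation}
Here the middle inequality follows from $\beta(t)\le u+\beta(u)$. Since $-1/\beta(t)$ is the logarithmic derivative of $\int_t^\infty w_\Lambda$, we also have
\begin{equation}\label{identity}
\log\frac{\beta(r)}{\beta(1)}=2\sum_{\lambda\in\Lambda,\ 1<\lambda\le r}\frac1\lambda-\int_1^r\frac{dt}{\beta(t)}.
\end{equation}
Replacing $\Lambda$ by $\Lambda'=(\Lambda-s)\cap\N$, for an integer $s\ge0$, changes the sum of $1/\lambda$ over any interval $(t,u]$ by at most $2s/t$. Hence
\begin{equation}\label{shift}
e^{-4s/t}\le\beta_{\Lambda'}(t)/\beta_\Lambda(t)\le e^{4s/t}.
\end{equation}
Finally, if $\Lambda$ contains all integers greater than $L\ge1$, then $\beta(t)\le Ct$ for $t\ge L$. In particular, the set $\bar A=A\cup\{N+1,N+2,\ldots\}$ satisfies
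\begin{equation}\label{cesaro}
\beta_{\bar A}(1)\asymp\sum_{t<N}w_A(t)+Nw_A(N)\asymp\sum_{t=1}^Nw_A(t).
\end{equation}

For a complex number $z$ we always write $z=x+iy$ and $r=1+|z|$.

\begin{Lemma}\label{H}
There is a function $H$, analytic for $x>-1$ and real on the real axis, whose zeroes are simple and are exactly the points of $\Lambda$, such that for $x\ge-3/4$,
\begin{equation}\label{Hup}
\log|H(z)|\le x\log\beta(r)+C\frac{y^2}{\beta(r)}+C(1+|x|).
\end{equation}
If in addition $z$ has distance at least $1/2$ from $\Lambda$, then
\begin{equation}\label{Hlow}
\log|H(z)|\ge x\log\beta(r)+c\frac{y^2}{\beta(r)}-C(1+|x|).
\end{equation}
The constants do not depend on $\Lambda$.
\end{Lemma}

\begin{proof}
Let $\chi(\zeta)=\zeta(1+3\zeta)/(1+\zeta)^3$, and take $H(z)=\beta(1)^zU(z)e^{Q(z)}$, where
$$U(z)=\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z}\,e^{2z/\lambda},\qquad
Q(z)=\int_1^\infty\Big(\chi\Big(\frac zt\Big)-\frac zt\Big)\frac{t\,dt}{\beta(t)}.$$
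Both converge locally uniformly for $x>-1$. The product $U$ and its estimate go back to Fuchs \cite{Fuchs}; we include the argument to make the uniformity clear. The purpose of $e^Q$ is to offset the growth of falling factorials in the imaginary direction.

For $\lambda>2r$, the logarithm of a factor of $U$ is $-2\sum z^k/(k\lambda^k)$, summed over odd $k\ge3$. For odd $k$ we have $|\re z^k|\le k|x|r^{k-1}$. So these factors contribute $O(|x|\sum_{\lambda>2r}r^2/\lambda^3)=O(|x|)$ to $\log|U|$.

For $\lambda\le2r$, put $z^*=|x|+iy$, so that
$$\Big|\log\Big|\frac{\lambda-z}{\lambda+z}\Big|\Big|=\log\frac{|\lambda+z^*|}{|\lambda-z^*|}=\frac12\log\Big(1+\frac{4\lambda|x|}{|\lambda-z^*|^2}\Big).$$
Suppose that $x<0$ or that $z$ has distance at least $1/2$ from $\Lambda$. Then $|\lambda-z^*|\ge1/4$. If $|y|\ge|x|$, then $|\lambda-z^*|\ge cr$ and each term is $O(|x|/r)$. If $|y|<|x|$, each term is at most $\log\big(3r/\max(1/4,|\lambda-|x||)\big)$. By Stirling's formula these bounds sum to $O(r)$, which is then $O(1+|x|)$. In both cases,
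\begin{equation}\label{U}
\log|U(z)|=2x\sum_{\lambda\in\Lambda,\ \lambda\le r}\frac1\lambda+O(1+|x|).
\end{equation}
The upper bound in (\ref{U}) holds at the remaining points too, since $|\lambda-z|\le|\lambda+z|$ when $x\ge0$.

For $\re\zeta\ge-3/4$ we have $|\chi'(\zeta)-1|\le C|\zeta|$ and $|\chi'(\zeta)|\le C(1+|\zeta|)^{-2}$. Use the first bound for $t>r$ and the second for $t\le r$, together with $\beta(t)\ge ct$. This gives
$$Q'(z)=\int_1^\infty\big(\chi'(z/t)-1\big)\frac{dt}{\beta(t)}=-\int_1^r\frac{dt}{\beta(t)}+O(1).$$
At the point $sx+iy$, $0<s\le1$, the number $r$ is replaced by one in $[sr,r]$, which changes the last integral by $O(\log(1/s))$. Integrating from $iy$ to $z$, we get
\begin{equation}\label{Q}
\re Q(z)=\re Q(iy)-x\int_1^r\frac{dt}{\beta(t)}+O(|x|).
\end{equation}
Since $\re\chi(iy)=8y^4/(1+y^2)^3$,
$$\re Q(iy)=8\int_1^\infty\frac{y^4t^3}{(t^2+y^2)^3}\,\frac{dt}{\beta(t)}.$$
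This is $O(1)$ for $|y|\le1$, and is $\asymp y^2/\beta(|y|)$ for $|y|\ge1$. For the lower estimate, integrate over $[|y|,2|y|]$. For the upper one, (\ref{beta}) bounds $\beta(|y|)/\beta(t)$ by $Cy^2/t^2$ if $t\le|y|$, and by $C$ if $t\ge|y|$.

If $|y|\ge\max(1,|x|)$, then $\beta(|y|)\asymp\beta(r)$. Otherwise both $\re Q(iy)$ and $y^2/\beta(r)$ are $O(1+|x|)$. The lemma now follows from (\ref{identity}), (\ref{U}) and (\ref{Q}).
\end{proof}

\paragraph{The upper bound.}
The next lemma transfers a bound from large exponents to a smaller one. Its conclusion has the same form as its hypothesis, so it can be applied once for each segment of $E({\bf d})$.

\begin{Lemma}\label{interp}
Let $\mu$ be a signed measure of total variation norm at most $1$ on the integer vectors $0\le\xi_1\le\cdots\le\xi_q\le N-1$. For $d\in\N$ put
$$\phi_\xi(d)=N^{-(q-1)d}\prod_{l=1}^q(\xi_l-(l-1)d)_d,\qquad G(d)=\int\phi_\xi(d)\,\mu(d\xi).$$
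Let $v=\min\Lambda$ and $K>0$. If $|G(\lambda)|\le(K\beta(\lambda))^\lambda$ for all $\lambda\in\Lambda\setminus\{v\}$, then $|G(v)|\le(K'\beta(v))^v$, where $K'$ depends only on $K$ and $q$.
\end{Lemma}

\begin{proof}
Constants in this proof may depend on $q$. For $\kappa\ge1$, to be chosen, let
$$R(z)=\frac1{(1+z)^2\kappa^zH(z)},$$
and let $\rho_\lambda$ be its residue at $\lambda\in\Lambda$. Average the harmonic function $\log|H(z)/(z-\lambda)|$ over the circle $|z-\lambda|=1/2$. By Lemma~\ref{H} and (\ref{beta}), we get $\log|H'(\lambda)|=\lambda\log\beta(\lambda)+O(\lambda)$. Therefore
\begin{equation}\label{res}
|\rho_\lambda|=(\kappa\beta(\lambda))^{-\lambda}e^{O(\lambda)}.
\end{equation}
We claim that if $\kappa$ is large enough in terms of $q$, then
\begin{equation}\label{claim}
\Big|\sum_{\lambda\in\Lambda}\rho_\lambda\phi_\xi(\lambda)\Big|\le C\qquad\text{for every }\xi.
\end{equation}

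Fix $\xi$, and put $b=N^{1-q}\prod_l(\xi_l+1)\le\xi_1+1$. By (\ref{prod}), the sum in (\ref{claim}) has finitely many nonzero terms, and $0\le\phi_\xi(\lambda)\le b^\lambda$. On the disc $|z|\le b/(2q)$ we have the analytic extension
$$\phi_\xi(z)=N^{-(q-1)z}\prod_{l=1}^q\frac{\Gamma(\xi_l+1-(l-1)z)}{\Gamma(\xi_l+1-lz)}.$$
For $\gamma\ge1$ and $|\zeta|\le\gamma/2$, we have $(\Gamma'/\Gamma)(\gamma-\zeta)=\log\gamma+O((1+|\zeta|)/\gamma)$. Integrating this gives $\log|\phi_\xi(z)|=x\log b+O(1+|z|^2/b)$ on the disc. Moreover $x^2/b\le|x|$ there. So at points of the disc with $x\ge0$ and distance at least $1/2$ from $\Lambda$, (\ref{Hlow}) yields
\begin{equation}\label{integrand}
|R(z)\phi_\xi(z)|\le\frac C{r^2}\Big(\frac{Cb}{\kappa\beta(r)}\Big)^x\exp\Big(\frac{Cy^2}b-\frac{cy^2}{\beta(r)}\Big).
\end{equation}

Let $M$ be a large constant. Let $T$ be the largest element of $\{\frac12,\frac32,\ldots\}$ with $M\beta(1+T)\le b$, and put $T=-\frac12$ if there is none. In either case $b<M\beta(2+T)$.

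Suppose $T>0$, and consider the half-disc $|z|\le T$, $x\ge0$. On it we have $cr\le\beta(r)\le Cb/M$, by (\ref{beta}). We can therefore fix $M=M(q)$ so that the half-disc lies inside $|z|<b/(2q)$ and the exponential in (\ref{integrand}) is at most $1$. The boundary of the half-disc has distance at least $1/2$ from $\Lambda$. On its diameter $x=0$, and on its arc $b\le CM\beta(r)$. So for large $\kappa$ we have $|R\phi_\xi|\le Cr^{-2}$ on the whole boundary. By the residue theorem, the terms of (\ref{claim}) with $\lambda<T$ have sum $O(1)$. If $T=-\frac12$, there are no such terms.

For $\lambda>T$ we have $b<M\beta(2+T)\le CM\beta(\lambda)$. By (\ref{res}), the corresponding term is at most $(CM/\kappa)^\lambda\le2^{-\lambda}$ in absolute value when $\kappa$ is large. This proves (\ref{claim}).

Now integrate the sum in (\ref{claim}) against $\mu$. By (\ref{res}) and the hypothesis,
$$|\rho_vG(v)|\le C+\sum_{\lambda\ge1}(CK/\kappa)^\lambda\le C+1$$
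for a suitable $\kappa=\kappa(q,K)$. Applying (\ref{res}) at $v$ finishes the proof.
\end{proof}

Let $\Pi,\Pi'$ be partially exchangeable partitions of $[N]$ with the same law of $S_A$, and write $P,P'$ for their laws. Fix $m\ge1$ and $j_1,\ldots,j_m$ with $k_m+m\le n$. Let $\nu,\nu'$ be given by Lemma~\ref{rep}, and define for all ${\bf d}$
$$F({\bf d})=\frac12\int\prod_{i=1}^m(\xi_i-D_{i-1})_{d_i}\,(\nu-\nu')(d\xi).$$
Then $F({\bf d})=0$ whenever $t_1,\ldots,t_m\in\bar A$. This follows from Lemma~\ref{rep} if $t_m\le N$, and from (\ref{prod}) if $t_m>N$.

We show by downward induction on $p=m,\ldots,0$ that there is a constant $K_p$, depending only on $n$, with the following property. If $1\le d_1\le\cdots\le d_p\le v$ are integers and $t_1,\ldots,t_p\in\bar A$, then
\begin{equation}\label{induct}
|F(d_1,\ldots,d_p,v,\ldots,v)|\le N^{D_p+(m-p-1)v}\big(K_p\beta_{\bar A}(v)\big)^v.
\end{equation}
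For $p=m$ the left side is $0$. For $p<m$ put $q=m-p$ and
$$G(\lambda)=N^{-D_p-(q-1)\lambda}F(d_1,\ldots,d_p,\lambda,\ldots,\lambda).$$
By (\ref{prod}), the factor $N^{-D_p}\prod_{i\le p}(\xi_i-D_{i-1})_{d_i}$ lies in $[0,1]$ and vanishes unless $\xi_{p+1}\ge D_p$. Absorbing it into the measure, we see that $G$ has the form required in Lemma~\ref{interp}, in the variables $\xi_{p+l}-D_p$. Let
$$s=k_{p+1}+D_p\le2nv,\qquad\Lambda=\{v\}\cup\{\lambda>v:\lambda+s\in\bar A\}.$$
By (\ref{shift}), $\beta_\Lambda(t)$ and $\beta_{\bar A}(t)$ differ by a factor of at most $e^{8n}$ for $t\ge v$. If $\lambda\in\Lambda\setminus\{v\}$, the induction hypothesis applies with $d_{p+1}=\lambda$ and with $\lambda$ in place of $v$. It gives $|G(\lambda)|\le(K_{p+1}\beta_{\bar A}(\lambda))^\lambda$. Lemma~\ref{interp} now gives (\ref{induct}).

Take $p=0$ and $v=1$. Since $(N-k_m)_m\ge(N-n+1)^m\ge(N/n)^m$, Lemma~\ref{rep} shows that
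\begin{equation}\label{events}
|P(E(1,\ldots,1))-P'(E(1,\ldots,1))|\le C_n\beta_{\bar A}(1)/N.
\end{equation}

Every binary word of length $n-1$ can be written uniquely as $1^{j_1}0\,1^{j_2}0\cdots1^{j_m}0\,1^l$, and then $k_m+m\le n$. Associate with it the event $E(1,\ldots,1)$ for these $j_i$, or the sure event if $m=0$. The word is the lexicographically largest value of $(X_2,\ldots,X_n)$ in its event. So the probabilities of these $2^{n-1}$ events are related to the law of the increments by a triangular matrix with unit diagonal. By Nacu's theorem, the law of $\Pi_n$ is then a linear function of these probabilities, with coefficients depending only on $n$. The upper bound in Theorem~\ref{main} follows from (\ref{events}) and (\ref{cesaro}).

\paragraph{The lower bound.}
We need two laws with different means whose factorial moments agree along $\Lambda$.

\begin{Lemma}\label{measure}
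Suppose that $1\notin\Lambda$ and that $\Lambda$ contains all integers greater than the integer $L\ge1$. There are real numbers $\mu_0,\ldots,\mu_L$ such that
$$\sum_b|\mu_b|\le C,\qquad\Big|\sum_bb\mu_b\Big|\ge c\beta(1),\qquad\sum_b(b)_j\,\mu_b=0\quad(j\in\Lambda\cup\{0\}).$$
\end{Lemma}

\begin{proof}
Let $h(z)=z(1+z)^{-7}\eta^zH(z)$, where $\eta\in(0,1)$ is an absolute constant to be chosen. Since $h(j)=0$ for integers $j>L$, we can define the $\mu_b$ by
$$f(s)=\sum_{j\ge0}h(j)\frac{(s-1)^j}{j!}=\sum_{b=0}^L\mu_bs^b.$$
Then $\sum_b(b)_j\mu_b=h(j)$. This vanishes on $\Lambda\cup\{0\}$, and $|h(1)|\ge c\eta\beta(1)$ by (\ref{Hlow}). It remains to bound $\sum|\mu_b|$.

Let $g(z)$ be either $h(z)$ or $h(z+1)/\beta(1)$. The polynomial $f_g(s)=\sum_jg(j)(s-1)^j/j!$ is then $f$ or $f'/\beta(1)$, respectively. In both cases (\ref{Hup}) and (\ref{beta}) give
$$|g(z)|\le Cr^{-4}(C\eta\beta(r))^x\exp\big(Cy^2/\beta(r)\big),\qquad x\ge-3/4,$$
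with constants independent of $\eta$. We will choose $\eta$ so that
\begin{equation}\label{decay}
|f_g(s)|\le C\big(\beta(1)|1-s|\big)^{-\alpha}\qquad\text{for }|s|=1,\ s\ne1,\ \alpha\in\{1/4,3/4\}.
\end{equation}

Put $u=1-s$, so that $|\arg u|=\arccos(|u|/2)\le(\pi-|u|)/2$. Let $J(z)=\Gamma(-z)g(z)u^z$. Its residue at an integer $j\ge0$ is $-g(j)(-u)^j/j!$, so its residues sum to $-f_g(s)$. Suppose $x\ge-3/4$ and $z$ has distance at least $1/4$ from the integers. The reflection formula and Stirling's formula give $|\Gamma(-z)|\le C^{1+|x|}r^{-x}e^{-\pi|y|/2}$. Writing $\omega(r)=|u|\beta(r)/r$, we obtain an absolute constant $C_1$ such that
\begin{equation}\label{J}
|J(z)|\le Cr^{-4}\big(C_1\eta\,\omega(r)\big)^x\exp\Big\{|uy|\Big(\frac{C_1}{\omega(r)}-\frac12\Big)\Big\}.
\end{equation}
Since $j!\ge((j+1)/e)^j$, we may take $C_1$ large enough that also
\begin{equation}\label{term}
|g(j)u^j/j!|\le Cr^{-4}\big(C_1\eta\,\omega(r)\big)^j,\qquad r=j+1.
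\end{equation}

For $j\ge0$ let $\Omega_j=\{z:x\ge-\alpha,\ j-\frac12\le|z|\le j+\frac12\}$. On $\Omega_j$ we have $\omega(r)\asymp\omega(j+1)$. Call $j$ {\it large} if $\omega(j+1)\ge M$, and {\it small} otherwise. Choose the absolute constant $M$ so that two conditions hold. First, the exponential in (\ref{J}) is at most $1$ on $\Omega_j$ for every large $j$. Second, every $j\ge L$ is small; this is possible because $|u|\le2$ and $\beta(t)\le Ct$ for $t\ge L$. Then choose $\eta$ so that $C_1\eta\,\omega(r)\le1$ on $\Omega_j$ for every small $j$. Neither choice depends on $u$ or $\Lambda$.

To sum the residues at the large $j$, integrate $J$ over the boundary of the union of their sets $\Omega_j$. This boundary consists of parts of the line $x=-\alpha$, and of circular arcs that separate a large index from a small one. On the line, (\ref{J}) gives
$$|J(z)|\le Cr^{-4}\big(C_1\eta\,\omega(r)\big)^{-\alpha}.$$
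The same bound holds on the arcs, because there $C_1\eta\,\omega(r)\le1$ and $x\ge-\alpha$. By (\ref{term}), it also bounds the residue at each small $j$. Now $\eta$ is fixed and $\omega(r)\ge c|u|\beta(1)/r$, so this bound is at most $Cr^{-3}(\beta(1)|u|)^{-\alpha}$. There is at most one arc for each half-integer radius, and it has length $O(r)$. Adding up the line, the arcs and the small residues proves (\ref{decay}).

Use (\ref{decay}) with $\alpha=1/4$ where $\beta(1)|1-s|\le1$, and with $\alpha=3/4$ elsewhere. It shows that the integral of $|f_g|^2$ over the unit circle is at most $C/\beta(1)$. Parseval's identity for $f$ and $f'$ then gives
$$\sum_b\mu_b^2\big(1+b^2/\beta(1)^2\big)\le C/\beta(1).$$
Also $\sum_{b\ge0}(1+b^2/\beta(1)^2)^{-1}\le C\beta(1)$, since $\beta(1)\ge c$. The Cauchy--Schwarz inequality gives $\sum|\mu_b|\le C$.
\end{proof}

Choose $\ell$ with $\ell+1\in\{2,\ldots,n\}\setminus A$, and put $L=N-\ell$ and $\Lambda=(\bar A-\ell)\cap\N$. Given a random variable $B$ with values in $\{0,\ldots,L\}$, partition $[N]$ as follows. The elements $1,\ldots,\ell-1$ are singletons. The element $\ell$ forms a block with a uniformly chosen $B$-element subset of $\{\ell+1,\ldots,N\}$. The remaining elements, if any, form one more block.

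This partition is partially exchangeable. We have $S_a=a$ for $a\le\ell$. For $a>\ell$ we have $S_a\in\{\ell,\ell+1\}$ and
$$P(S_a=\ell)=E[(B)_{a-\ell}]/(L)_{a-\ell}.$$
Since $S$ is nondecreasing, the law of $S_A$ depends only on the moments $E[(B)_\lambda]$, $\lambda\in\Lambda$.

The positive and negative parts of the measure $(\mu_b)$ in Lemma~\ref{measure} have the same mass, which is positive and at most $C$. Normalize them to obtain two laws for $B$. The two resulting partitions have the same law of $S_A$. Their values of $P(S_{\ell+1}=\ell)=E[B]/L$ differ by at least $c\beta_\Lambda(1)/N$, and this event depends only on $\Pi_n$. By (\ref{shift}) and (\ref{cesaro}), the lower bound in Theorem~\ref{main} follows. \qed

\begin{proof}[Proof of Corollary~\ref{infinite}]
The averages in Theorem~\ref{main} for the sets $A\cap[N]$ tend to $w_A(\infty)$. Restricting partitions of $\N$ to $[N]$ therefore gives the upper bound. For the lower bound, take for each $N$ the pair just constructed. Pass to a subsequence along which the laws of the restrictions to each $[t]$ converge. The limits define two partially exchangeable partitions of $\N$ with the same law of $S_A$, whose restrictions to $[n]$ are at distance at least $c_nw_A(\infty)$.

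If (\ref{muntz}) holds, then $\delta_n(A,\infty)=0$ for every $n$, by the upper bound or by Nacu's theorem. If it fails, then $A$ omits some $n\ge2$, and $\delta_n(A,\infty)>0$ for that $n$.
\end{proof}

\section{Infinite Exchangeable Partitions}

Theorems~\ref{exch} and \ref{crp} rest on a moment formula for the increments. By Kingman's theorem (see \cite{CSP}), an exchangeable partition of $\N$ has the law of the partition into equal values of a sequence $Z_1,Z_2,\ldots$ that is i.i.d.\ given a random distribution ${\cal P}$.

Fix $2\le a_1<\cdots<a_k$, and put $a_0=0$. Let ${\cal D}$ be the event that $Z_{a_1},\ldots,Z_{a_k}$ are distinct, and let
$$Y_i=1-{\cal P}\{Z_{a_i},\ldots,Z_{a_k}\},\qquad Y_{k+1}=1,\qquad V_i=Y_i/Y_{i+1}\in[0,1],$$
with $0/0=0$. Then $Y_i=V_i\cdots V_k$. All the $X_{a_i}$ equal $1$ exactly when ${\cal D}$ occurs and, for each $i$, the values $Z_t$ with $a_{i-1}<t<a_i$ avoid $Z_{a_i},\ldots,Z_{a_k}$. Hence
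\begin{equation}\label{moment}
E[X_{a_1}\cdots X_{a_k}]=E\Big[1_{\cal D}\prod_{i=1}^kY_i^{a_i-a_{i-1}-1}\Big]=\int_{[0,1]^k}\prod_{i=1}^kv_i^{a_i-i}\,\nu_k(dv),
\end{equation}
where $\nu_k=P({\cal D},\,(V_1,\ldots,V_k)\in\cdot\,)$. By exchangeability, $\nu_k$ does not depend on the $a_i$.

\begin{Lemma}\label{ordered}
Let $A$ satisfy (\ref{muntz}), and let $\mu$ be a finite signed measure on $[0,1]^k$. If $\int\prod_iv_i^{a_i-i}\,d\mu=0$ for all $2\le a_1<\cdots<a_k$ in $A$, then the same is true for all integers $2\le a_1<\cdots<a_k$.
\end{Lemma}

\begin{proof}
M\"untz's theorem (see \cite{BE}) says that if a set of positive integers has divergent reciprocal sum, then the corresponding powers span a dense subspace of the continuous functions on $[0,1]$ that vanish at $0$. Fix integers $2\le a_1<\cdots<a_k$, and note that $a_i-i\ge1$. For $i=1,\ldots,k$ in turn, approximate $v^{a_i-i}$ uniformly within $\varepsilon$ by a finite combination $p_i(v)$ of powers $v^{a-i}$. Use only those $a\in A$ that exceed $k$ and all the elements used for $p_1,\ldots,p_{i-1}$. Expanding the product shows that $\int\prod_ip_i(v_i)\,d\mu=0$. Now let $\varepsilon\to0$.
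\end{proof}

\begin{proof}[Proof of Theorem~\ref{exch}]
Assume (i). Then (iii) follows from Corollary~\ref{infinite}. If two exchangeable partitions have the same law of $X_A$, apply Lemma~\ref{ordered} to $\nu_k-\nu'_k$. By (\ref{moment}), all joint moments of their increments agree. So the increments have the same law, and Nacu's theorem gives (ii).

Now suppose (i) fails. Let $A'=A\cup(A-1)\cup\{0\}$ and $I=[2/3,1]$. The nonzero elements of $A'$ have finite reciprocal sum, and we use the following known consequence. For each $\rho>1$ there is a constant $C=C(A',\rho)$ such that every polynomial $f(p)=\sum_{a\in A'}c_ap^a$ satisfies
\begin{equation}\label{CE}
|c_a|\le C\rho^a\max_I|f|.
\end{equation}
With $[0,1]$ in place of $I$, this is the coefficient estimate of Clarkson and Erd\H{o}s \cite{CE}. On these polynomials the maxima over $[0,1]$ and over $I$ are comparable, by the Remez-type inequality in \cite{BE}.

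Put $\tilde f(p)=f(p)+f(1-p)$. By (\ref{CE}) with $\rho=2$, there is an $a_*$ such that $\max_{[0,1/3]}|f|\le\frac12\max_I|f|$ whenever all exponents of $f$ exceed $a_*$. For such $f$ we get $\max_I|f|\le2\max_I|\tilde f|$. So if a sequence of these $\tilde f$ converges in $C(I)$, then by (\ref{CE}) the corresponding $f$ converge locally uniformly in the open unit disc. The limit of the $\tilde f$ is therefore analytic on $(2/3,1)$. Adding the finite-dimensional span for the exponents $a\le a_*$ keeps the space closed, and its members remain analytic on $(2/3,1)$.

Thus the functions $p^a+(1-p)^a$, $a\in A'$, do not span a dense subspace of $C(I)$, and some nonzero signed measure on $I$ annihilates them. It has total mass $0$, since $0\in A'$. Its normalized positive and negative parts are two different laws for a random $p\in I$.

Given $p$, colour the integers independently with two colours, with probabilities $p$ and $1-p$, and partition them by colour. The two exchangeable partitions obtained in this way have different laws, since $p$ is the largest block frequency. But they have the same values of $P(S_a=1)=E[p^a+(1-p)^a]$ for all positive $a\in A'$. As $S$ is nondecreasing and at most $2$, they have the same law of $S_{A'}$, and hence of $S_A$ and of $X_A$. So (ii) and (iii) both fail.
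\end{proof}

\begin{proof}[Proof of Theorem~\ref{crp}]
By (\ref{moment}) with $k=1$, for all $2\le a_1<\cdots<a_k$,
$$\prod_{i=1}^kE[X_{a_i}]=\int\prod_{i=1}^kv_i^{a_i-i}\,\tilde\nu_k(dv),\qquad\text{where }\tilde\nu_k(dv)=\prod_{i=1}^kv_i^{i-1}\nu_1(dv_i).$$
Independence along $A$ shows that $\nu_k-\tilde\nu_k$ satisfies the hypothesis of Lemma~\ref{ordered}. Hence $E[X_{a_1}\cdots X_{a_k}]=\prod_iE[X_{a_i}]$ for all $k$ and all $2\le a_1<\cdots<a_k$. All the increments are therefore independent, and \cite[Theorem 2]{Nacu} applies.
\end{proof}

\section{Finite Exchangeable Partitions}

For exchangeable partitions of $[N]$, none of the increments $X_2,\ldots,X_N$ can be discarded. To see this, note that the laws CRP($\theta$) on $[N]$ for $N$ distinct positive values of $\theta$ are linearly independent, by Vandermonde's determinant. Their increments are independent with $P(X_a=1)=\theta/(\theta+a-1)$, so the laws of $X_A$ span a space of dimension at most $|A|+1$. If $A$ is a proper subset of $\{2,\ldots,N\}$, two different mixtures therefore have the same law of $X_A$. Theorem~\ref{half} says that, in contrast, half of the counts can be discarded.

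\begin{proof}[Proof of Theorem~\ref{half}]
The exchangeable laws with at most two blocks form a simplex of dimension $\lfloor N/2\rfloor$. On it, the law of $S_A$ is determined by the $|A|$ affine functions $P(S_a=1)$, $a\in A$. So at least $\lfloor N/2\rfloor$ counts are needed.

For sufficiency, let $\mu$ be a permutation invariant signed measure on the partitions of $[N]$ whose image under $(S_N,S_{N-2},\ldots)$ is zero. We prove that $\mu=0$ by induction on $N$. For $N=0,1$ there is only one partition and the total mass is $0$, so let $N\ge2$. Encode $\mu$ by the polynomial
$$f(y_1,y_2,\ldots)=\sum_\pi\mu(\pi)\prod_{B\in\pi}|B|!\,y_{|B|}.$$
It determines $\mu$, and it is homogeneous of weight $N$ when $y_j$ is given weight $j$. Put $\partial_j=\partial/\partial y_j$ and $D=\sum_{j\ge1}y_j\partial_{j+1}$, so that
\begin{equation}\label{comm}
D\partial_j=\partial_jD-\partial_{j+1}.
\end{equation}
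By invariance, deleting $N$ has the same effect on block sizes as deleting a uniformly chosen element. So the invariant measures $\mu(\Pi_{N-1}\in\cdot\,,X_N=1)$ and $\mu(\Pi_{N-1}\in\cdot\,,X_N=0)$ are encoded by $\partial_1f/N$ and $Df/N$.

For each $e\in\{0,1,2\}$, the invariant measure $\mu(\Pi_{N-2}\in\cdot\,,S_N-S_{N-2}=e)$ has zero image under $(S_{N-2},S_{N-4},\ldots)$. It vanishes by the induction hypothesis. In terms of $f$, this says that
$$D^2f=0,\qquad(D\partial_1+\partial_1D)f=0,\qquad\partial_1^2f=0.$$
Let $g=Df$, so that $Dg=0$. We claim that
\begin{equation}\label{ladder}
\partial_{j+1}f=(j+1)\partial_jg,\qquad j\ge1.
\end{equation}
For $j=1$ this is the middle equation above, rewritten using (\ref{comm}). Applying $D$ to (\ref{ladder}) gives $\partial_{j+1}g-\partial_{j+2}f=-(j+1)\partial_{j+1}g$, which is (\ref{ladder}) for $j+1$. This proves the claim, and it follows that
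$$g=\sum_{j\ge1}y_j\partial_{j+1}f=\sum_{j\ge1}(j+1)y_j\partial_jg.$$
The operator on the right multiplies each nonconstant monomial by an integer that is at least $2$. Since $g$ has weight $N-1\ge1$, this forces $g=0$. By (\ref{ladder}), $f$ is then a multiple of $y_1^N$, and $\partial_1^2f=0$ gives $f=0$.
\end{proof}

\end{document}
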